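# A Bernstein–von Mises Theorem for Subsampling Metropolis–Hastings and Its Sharp Subsample-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximate Metropolis–Hastings (MH) algorithm replaces the log-likelihood ratio of $n$ observations by an estimate from a fresh subsample of size $m$. Perturbation bounds control it only when this estimate is accurate, which without control variates requires $m$ to be at least of order $n$. We determine what the algorithm samples when $m=o(n)$. In regular unimodal models with $m\gtrsim n^{1/3}$, its stationary law is asymptotically Gaussian in total variation, with an explicit covariance of order $(nm)^{-1/2}$. After $E$ epochs, the mean squared error (MSE) of a smooth posterior expectation is asymptotically $c_1/(nE)+c_2/m^2$ with explicit constants, so the variance does not grow with $m$. In multimodal models, validity depends on the tails of the proposal. For tails $\exp(-|z|^\gamma/\gamma)$, the critical subsample size is $n^{\gamma/2}$ if $1\le\gamma\le2$, and $n/(\log n)^{1-2/\gamma}$ if $\gamma\ge2$. Above it, the limit theorem holds in every regular model. Below it, the stationary law can concentrate at a false parameter of a correctly specified model. The Gaussian proposal is the only member of this family for which no sublinear subsample size is safe.

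**Keywords:** approximate MCMC; Bernstein–von Mises theorem; bias–variance trade-off; metastability; subsampling

**MSC:** 62F15; 65C05; 60J22

## 1. Introduction

The simplest way to make MH cheaper on a large dataset is to estimate each log-likelihood ratio from $m$ randomly chosen observations and to use the estimate as if it were exact [1–3]. The resulting chain is in general not reversible, and its stationary law has no closed form. It has therefore been studied mainly as a perturbation of the exact chain [4–6]. Liu [1] follows this route to bound the MSE after $E$ epochs. For proposals on the posterior scale $n^{-1/2}$, the bound has a variance term of order $m/(nE)$ and a squared bias term of order $n/m$. Balancing them gives $m^\star=O(nE^{1/2})$ and $\mathrm{MSE}^\star=O(E^{-1/2})$.

This bound is uninformative when $m=o(n)$, and the difficulty is intrinsic to the method. In that regime the variance of the estimated log ratio diverges, and the two kernels are not close. Even the recent perturbation bounds that tolerate larger errors [7,8] require close kernels. The usual response is to change the algorithm, through control variates or exact acceptance tests [9–11], or to take $m$ large enough for an accurate approximation [12]. The general results outside the perturbative regime are negative. Subsampling cannot greatly reduce the total cost [13], noisy chains can be transient [14], and inexact tests can be arbitrarily biased on specially constructed targets [11].

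The closest positive results connect noise with temperature. Ball, Fink and Bowler [15] observed that a greedy rule with Gaussian noise of standard deviation $s$ approximately mimics a temperature $\sqrt{\pi/8}\,s$. Li and Wong [16] and Wu, Wang and Wong [17] obtain tempered posteriors for different algorithms, which scale down the log-likelihood and have an explicit invariant law on an extended space. For stochastic gradient methods, local Ornstein–Uhlenbeck limits are well established [18,19]. To our knowledge, neither the limiting law of the algorithm in [1] nor the conditions for its consistency are known when $m=o(n)$.

In this study, we settle both questions for regular models of fixed dimension. We prove a Bernstein–von Mises theorem in which the role of the sample size is played by $\sqrt{nm}$. We then obtain the exact leading terms of the MSE. Finally, we find the subsample size at which these conclusions become valid for all regular models. This threshold depends on the tails of the proposal, which have no effect on the stationary law of exact MH.

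Section 2 states the limit theorem and the bias–variance expansion. Section 3 shows that the threshold is sharp. Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Asymptotic Distribution of the Approximate MH

### 2.1. Algorithm and Assumptions

We absorb the prior $p(\theta)$ into the individual terms and write
$$\ell_i(\theta)=\log p(x_i\mid\theta)+\frac1n\log p(\theta),\qquad R_n=-\frac1n\sum_{i=1}^n\ell_i .$$
The posterior $\Pi_n$ has density proportional to $e^{-nR_n}$ on $\Theta$, and $\hat\theta$ denotes its mode.

**Algorithm 1** (one iteration of approximate MH from $\theta$).

1. Propose $\theta'=\theta+\xi/\sqrt n$, and reject if $\theta'\notin\Theta$.
2. Draw $u_1,\dots,u_m$ independently and uniformly from $\{1,\dots,n\}$. Set $\bar Y=m^{-1}\sum_j\{\ell_{u_j}(\theta)-\ell_{u_j}(\theta')\}$.
3. Accept $\theta'$ with probability $1\wedge e^{-n\bar Y}$.

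An iteration costs $2m$ evaluations. As in [1], a budget of $E$ epochs therefore gives $K=\lfloor nE/(2m)\rfloor$ iterations.

Let $R(\theta)=-\mathbb E\log p(x\mid\theta)$. We call $\theta$ a *critical point* if $\nabla R(\theta)^\top(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$. In the interior of $\Theta$, this means $\nabla R(\theta)=0$.

**Assumption 1** (regular model). *The observations are i.i.d., and $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The functions $\log p(\theta)$ and $\log p(x\mid\theta)$ are $C^3$ in $\theta$, with derivatives of orders one to three bounded uniformly in $x$. The function $R$ is finite, has finitely many critical points, and has a unique minimizer $\theta_0$, which is interior. With $\dot\ell=\nabla\log p(x\mid\theta_0)$, the matrices $H=\nabla^2R(\theta_0)$ and $J=\operatorname{Cov}(\dot\ell)$ are positive definite. If $d=1$, the law of $\dot\ell$ is non-lattice.*

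The model may be multimodal or misspecified.

**Assumption 2** (proposal). *We have $\xi=\Lambda_nZ$, where the possibly data-dependent matrices $\Lambda_n$ converge almost surely to a fixed invertible $\Lambda$. The vector $Z$ has density proportional to $\exp(-|z|^\gamma/\gamma)$ for some $\gamma\in[1,\infty)$, or is uniform on the unit ball, in which case $\gamma=\infty$.*

The proposal of [1] has $\gamma=2$. For each $n$, the acceptance probability is bounded below on $\Theta^2$ and the proposal density is bounded below near zero. The chain is thus uniformly ergodic, and we write $\widehat\Pi_n$ for its stationary law. Define
$$m_\gamma=\begin{cases}n^{\gamma/2},&1\le\gamma\le2,\\[2pt] n/(\log n)^{1-2/\gamma},&2\le\gamma\le\infty.\end{cases}\tag{1}$$

**Assumption 3** (subsample size). *We have $m=o(n)$, and at least one of the following holds:*

*(a) $\theta_0$ is the only critical point and $\liminf m/n^{1/3}>0$;*

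*(b) $m/m_\gamma\to\infty$.*

### 2.2. The Bernstein–von Mises Theorem

In the following definitions, $\xi=\Lambda Z$ and $|\xi|_J=(\xi^\top J\xi)^{1/2}$. Let $\kappa(\xi)=\mathbb E_x(\xi^\top\dot\ell)^3/|\xi|_J^3$ be the skewness of the score in direction $\xi$. Set
$$\Sigma=\mathbb E[\xi\xi^\top],\qquad A=\frac1{\sqrt{2\pi}}\,\mathbb E\!\left[\frac{\xi\xi^\top}{|\xi|_J}\right],\qquad \beta=-\frac{(AH)^{-1}\,\mathbb E[\xi\,\kappa(\xi)]}{6\sqrt{2\pi}}.\tag{2}$$
The eigenvalues of $AH$ are positive, so there is a unique positive definite $\Omega$ with
$$AH\,\Omega+\Omega\,HA=\tfrac12\Sigma.\tag{3}$$

**Theorem 1.** *Under Assumptions 1–3, for almost every data sequence,*
$$\left\|\widehat\Pi_n-\mathcal N\!\left(\hat\theta+\frac\beta m,\ \frac{\Omega}{\sqrt{nm}}\right)\right\|_{\mathrm{TV}}\longrightarrow0.\tag{4}$$
*Moreover, all moments of $(nm)^{1/4}(\theta-\hat\theta-\beta/m)$ under $\widehat\Pi_n$ converge to those of $\mathcal N(0,\Omega)$.*

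**Remark 1.** When $m=o(n)$, the acceptance test essentially reads only the sign of $\bar Y$. The chain therefore responds to the median of the subsampled score, and $\beta/m$ comes from the classical gap between the median and the mean of an average [20]. For $d=1$, we have $\beta=-\mathbb E[\dot\ell^3]/(6HJ)$.

### 2.3. Exact Bias–Variance Analysis

As in [1], we start the chain from its stationary law and estimate $\Pi_nf$ by $\bar f=K^{-1}\sum_{k=0}^{K-1}f(\theta^{(k)})$. Expectations are conditional on the data. Let
$$\Gamma=(AH)^{-1}\Sigma\,(HA)^{-1}.$$

**Theorem 2.** *Let Assumptions 1–3 hold. Fix $E>0$ and $f\in C^2(\Theta)$, and write $\nabla f=\nabla f(\theta_0)$. For almost every data sequence,*
$$\mathbb E(\bar f-\Pi_nf)^2=\frac{\nabla f^\top\Gamma\,\nabla f}{nE}+\frac{(\nabla f^\top\beta)^2}{m^2}+o\!\left(\frac1n+\frac1{m^2}\right).\tag{5}$$

If $\nabla f^\top\beta\ne0$, the expansion has three regimes.

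- **Bias dominates** when $m\ll\sqrt{nE}$. The MSE is of order $m^{-2}$.
- **The two terms are equal** at $m=|\nabla f^\top\beta|\sqrt{nE/(\nabla f^\top\Gamma\nabla f)}$.
- **Variance dominates** when $\sqrt{nE}\ll m\ll n$. The MSE is of order $1/(nE)$, and its leading constant does not depend on $m$.

Thus a subsample size proportional to $\sqrt E$ does appear, but it marks the start of a plateau, on which the MSE is proportional to $E^{-1}$. A smaller subsample buys more iterations, and this gain is exactly cancelled by a wider stationary law and slower mixing.

**Corollary 1.** *Let Assumptions 1–3 hold with $\Lambda\Lambda^\top=\lambda^2J^{-1}$ for some $\lambda>0$, and put*
$$T=\lambda\sqrt{\frac\pi8}\,\frac{\mathbb E|Z|^2}{\mathbb E|Z|}\sqrt{\frac nm}.$$

*(i) If $m/n^{1/3}\to\infty$, the total variation distance between $\widehat\Pi_n$ and the tempered posterior, with density proportional to $e^{-nR_n/T}$, tends to zero.*

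*(ii) For every $\lambda$,*
$$\Gamma=2\pi d\,\frac{\mathbb E|Z|^2}{(\mathbb E|Z|)^2}\,H^{-1}JH^{-1}.$$

*(iii) Let $\bar\theta$ be the average of the chain, and let $\tilde\theta=\bar\theta+(\theta^{(K)}-\bar\theta)/\sqrt T$. If $m/\sqrt n\to\infty$, then in the 2-Wasserstein distance*
$$\limsup_n\sqrt n\,W_2\big(\operatorname{Law}(\tilde\theta),\Pi_n\big)\le\sqrt{\operatorname{tr}\Gamma/E}.$$

Shrinking the output by a known factor therefore recovers the posterior to any fixed accuracy, although $\widehat\Pi_n$ and $\Pi_n$ are asymptotically singular.

## 3. Asymptotic Comparison of Light- and Heavy-Tailed Proposals

The next result shows that the rate $m_\gamma$ in Assumption 3(b) cannot be lowered for any $\gamma$.

**Theorem 3.** *Fix $\gamma\in[1,\infty]$ and the matrix $\Lambda$ of Assumption 2, with $d=1$ if $\gamma\le2$ and $d=2$ if $\gamma>2$. There is a correctly specified, identifiable model that satisfies Assumption 1 and has a uniform prior and positive definite Fisher information everywhere, with the following property. For some $\theta_1\ne\theta_0$ and every sequence $m\to\infty$ with $m=o(m_\gamma)$, the law $\widehat\Pi_n$ converges weakly to the point mass at $\theta_1$, almost surely.*

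Table 1 combines Theorems 1 and 3.

**Table 1.** Critical subsample size over the class of regular models.

| Proposal | Exponential tails | $1<\gamma<2$ | Gaussian | $2<\gamma<\infty$ | Uniform |
|---|---|---|---|---|---|
| Threshold | $\sqrt n$ | $n^{\gamma/2}$ | $n$ | $n/(\log n)^{1-2/\gamma}$ | $n/\log n$ |

The following heuristic explains these rates. For exact MH, raising $R$ by $h$ has probability about $e^{-nh}$, so the deepest well wins. For the approximate chain, a misleading subsample has probability about $e^{-cm}$, however long the proposed step is.

When $\gamma\le2$, the cheapest way out of a well is therefore a sequence of steps with $|\xi|\approx m^{1/\gamma}$. Its cost depends on the width of the well, so a wide false well can win. Once $m\gg n^{\gamma/2}$, a direct jump to the true well is cheaper than any escape from it, and consistency is restored.

When $\gamma>2$, long steps are too rare. In dimension two or more, however, the chain can climb by zigzagging almost parallel to the level sets of $R$, where the noise hides the ascent. The negative log-probability of this route is of order $\sqrt{nm}\,(\log m)^{1/2-1/\gamma}$, which reaches order $n$ at $m\asymp m_\gamma$.

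## 4. Examples

### 4.1. Bayesian Logistic Regression

Consider a correctly specified logistic regression with $d\ge2$ bounded covariates whose second-moment matrix is nonsingular. Let $\Theta$ be compact and convex, with the true parameter in its interior. Then $R$ is strictly convex and $H=J$ is the Fisher information $I$.

For the proposal $\mathcal N(\theta,\lambda^2n^{-1}I(\hat\theta)^{-1})$ of [1], Theorems 1 and 2 apply whenever $n^{1/3}\lesssim m\ll n$. With $Z$ standard normal,
$$T=\lambda\sqrt{\frac\pi8}\,\frac{d}{\mathbb E|Z|}\sqrt{\frac nm},\qquad\Gamma=\frac{2\pi d^2}{(\mathbb E|Z|)^2}\,I^{-1}.$$

### 4.2. A One-Parameter Model with a False Well

This is the model of Theorem 3 for $\gamma\le2$. Let $w>0$ and $\Theta=[-1,1+w]$. An observation consists of two independent Bernoulli variables with mean vector $\mu(\theta)$, where
$$\mu(\theta)=\left(\frac34+\frac{\theta^2}8,\ \frac12+\frac\theta8\right),\qquad|\theta|\le1.$$
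Extend $\mu$ to a smooth injective curve in $(0,1)^2$ with nonvanishing derivative. We require $\mu(\theta_0)=(\frac12,\frac12)$ and $\mu'(\theta_0)=-(1,\sqrt2)$ at $\theta_0=1+w/2$. The data are generated at $\theta_0$, so
$$R=-\tfrac12\sum_{j=1}^2\log\{\mu_j(1-\mu_j)\},$$
and we choose the extension so that $R$ has finitely many critical points.

On $[-1,1]$, the function $R$ is even, does not depend on $w$, and has a single critical point, the local minimum $\theta_1=0$. The Fisher information at $\theta_0$ does not depend on $w$ either, so the example covers the tuned proposal of [1].

### 4.3. A Two-Parameter Model with a False Well

This is the model for $\gamma>2$. Let $\theta=(u,v)\in[-1,2]\times[-1,1]$. Take the two Bernoulli variables above, with mean $\mu(u)$ and $w=1$. Add a third independent one with mean
$$\tfrac12+\tfrac14\tanh(\omega(u)v).$$
Here $\omega$ is smooth and nondecreasing, equals $1$ for $u\le\frac12$, and equals a large constant $M$ for $u\ge\frac34$. The true parameter is $\theta_0=(\frac32,0)$, and $\theta_1=(0,0)$.

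We have $R=R^{(1)}(u)+R^{(2)}(\omega(u)v)$, where $R^{(1)}$ is the function $R$ of Section 4.2. The derivative of $R^{(2)}(z)$ has the sign of $z$.

## 5. Conclusions and Future Work

With a sublinear subsample, approximate MH has a limit theory of its own. Locally, it behaves like a posterior based on order $\sqrt{nm}$ observations. For $m\gg\sqrt n$, it estimates smooth posterior expectations with MSE of order $1/(nE)$. This is a bounded number of effective samples per epoch, in line with [13]. Globally, a polynomial reduction of the subsample size is safe for all regular models exactly when $\gamma<2$.

Our results concern fixed dimension and stationary chains. In particular, the false well of Theorem 3 may take a very long time to reach from the true one. Growing dimension, subsamples smaller than $n^{1/3}$, and the global effect of control variates remain open.

## Appendix A. Proofs of Main Results

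We first bound the acceptance probability and localize $\widehat\Pi_n$. We then expand the chain near $\hat\theta$ to prove Theorems 1 and 2. The proof of Theorem 3 comes last.

Throughout, $m\to\infty$, $m=o(n)$, and $n$ is large. We fix a data sequence for which $\Lambda_n\to\Lambda$, $R_n\to R$ in $C^2(\Theta)$, and the empirical law of the score at $\theta_0$ converges weakly. These properties hold almost surely, by the strong law and equicontinuity, and they imply $\hat\theta\to\theta_0$. Positive constants $c,C$ do not depend on $n$ or $\theta$.

Let $a=a(\theta,\theta')=\mathbb E[1\wedge e^{-n\bar Y}]$, with $a=0$ if $\theta'\notin\Theta$. Write $\Delta R=R_n(\theta')-R_n(\theta)=\mathbb E\bar Y$. The kernel $P$ of the chain satisfies
$$PV(\theta)-V(\theta)=\mathbb E_\xi[a\,\{V(\theta')-V(\theta)\}].$$

### Appendix A.1. Localization

**Lemma A1.** *Let $B$ be a Lipschitz constant for all $\ell_i$ on the segment from $\theta$ to $\theta'$ in $\Theta$. For $0\le t\le n$,*
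$$a\le\exp\!\Big(-t\Delta R+\frac{t^2B^2|\xi|^2}{2nm}\Big),\qquad 1-a\le\exp\!\Big(t\Delta R+\frac{t^2B^2|\xi|^2}{2nm}\Big).\tag{A1}$$
*Moreover, $a\ge\exp\{-n(\Delta R)_+-B|\xi|\sqrt{n/m}\}$.*

**Proof.** We have $1\wedge e^{-n\bar Y}\le e^{-t\bar Y}$ and $1-(1\wedge e^{-n\bar Y})\le e^{t\bar Y}$. Each summand of $\bar Y$ is at most $B|\xi|/\sqrt n$ in absolute value, so Hoeffding's lemma gives (A1). By Jensen's inequality, $a\ge\exp(-n\mathbb E\bar Y_+)$. Finally, $\mathbb E\bar Y_+\le(\Delta R)_++B|\xi|/\sqrt{nm}$. □

**Lemma A2.** *Let $F\subset\Theta$ be compact and contain no critical point. Uniformly in $\theta\in F$,*
$$\mathbb E_\xi[a;\ \Delta R>0]\le Cm^{-1/4},\qquad\mathbb E_\xi[a;\ \Delta R\le-c/\sqrt n,\ |\xi|\le1]\ge c.$$

**Proof.** Let $g=\nabla R_n(\theta)$. Then $|g|\ge c$ on $F$, so $g^\top\xi$ has a bounded density. Also, $\sqrt n\,\Delta R=g^\top\xi+O(|\xi|^2/\sqrt n)$.

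Outside an event of probability $Cm^{-1/4}$, we have $|g^\top\xi|\ge m^{-1/4}$ and $|\xi|\le m^{1/16}$. Then $\sqrt n|\Delta R|\ge m^{-1/4}/2$. If $\theta'\in\Theta$, (A1) with $t=\sqrt{nm}$ gives
$$|a-\mathbf 1\{\Delta R<0\}|\le\exp(-m^{1/4}/2+Cm^{1/8}).$$
This proves the first bound.

Each $\theta^*\in F$ has a descent direction pointing to an interior point of $\Theta$. By continuity, the directions from any $\theta$ near $\theta^*$ to a small ball around that point are uniform descent directions. They are feasible by convexity. By compactness, the event $\{g^\top\xi\le-2c,\ |\xi|\le1,\ \theta'\in\Theta\}$ has probability bounded below on $F$. On this event $a\to1$, which proves the second bound. □

A *well* is a compact convex set $U\subset\Theta$ in which $\nabla R$ vanishes at exactly one point $\theta_U$, together with levels
$$R(\theta_U)<\eta_1<\eta_2<\min_{\partial U}R.$$
Put $W=\{\theta\in U:R_n(\theta)<\eta_2\}$. Define $\psi=R_n$ on $W$ and $\psi=\eta_2$ elsewhere, and write $\Delta\psi=\psi(\theta')-\psi(\theta)$. The set $W$ stays a fixed distance from $\partial U$, and $\psi$ is Lipschitz with the constant of $R_n$ on $U$.

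**Lemma A3.** *Consider a well, and let $\nu\ge c\sqrt n$ satisfy*
$$\sup_{\theta\in W}\mathbb E_\xi[a\,e^{2\nu\Delta\psi}]=o(m^{1/4}).\tag{A2}$$
*Fix $\eta_3<\eta_2$. Suppose that from every $\theta\notin W$, the chain enters $U\cap\{R\le\eta_3\}$ within $N$ steps with probability at least $q$. Then*
$$\widehat\Pi_n(W^c)\le2Nm\,q^{-1}e^{-\nu(\eta_2-\eta_1)}.\tag{A3}$$
*Furthermore, if $\widehat\Pi_n(W^c)\to0$, then $\widehat\Pi_n$ converges weakly to the point mass at $\theta_U$.*

**Proof.** A proposal from $W$ leaves $U$ with probability $O(1/n)$, and $\Delta\psi\le\Delta R$ otherwise. Hence both bounds of Lemma A2 hold for $\Delta\psi$ on $W$, outside any fixed neighborhood of $\theta_U$.

Let $V=e^{\nu\psi}$. On $W\cap\{\psi\ge\eta_1\}$, the Cauchy–Schwarz inequality gives
$$\frac{PV}V-1\le\big(\mathbb E_\xi[a;\Delta\psi>0]\ \mathbb E_\xi[ae^{2\nu\Delta\psi}]\big)^{1/2}-c\,(1-e^{-c\nu/\sqrt n})<0.\tag{A4}$$
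Off $W$, the function $V$ is maximal, so $PV\le V$. On $\{\psi<\eta_1\}$, (A2) gives $PV\le V+G$ with $G=me^{\nu\eta_1}$. Thus $V(\theta^{(k)})-kG$ is a supermartingale, and $P^NV\le V+NG$ everywhere.

On $U\cap\{R\le\eta_3\}$ we have $V\le e^{\nu\eta_2}/2$. Optional stopping at the entrance time therefore gives $P^NV\le V-qe^{\nu\eta_2}/2+NG$ off $W$. Integrating against $\widehat\Pi_n$ proves (A3).

For the last claim, fix $0<\rho'<\rho$. The quantity $\sqrt n\,\mathbb E_\xi[a(\Delta\psi)_+]$ vanishes off $W$. It is at most $C\rho'+o(1)$ within distance $\rho'$ of $\theta_U$, and is $o(1)$ on the rest of $W$ by Cauchy–Schwarz. On the other hand, $\sqrt n\,\mathbb E_\xi[a(\Delta\psi)_-]\ge c_\rho>0$ on $W\cap\{|\theta-\theta_U|\ge\rho\}$. By stationarity, the two quantities have the same integral. Let $n\to\infty$ and then $\rho'\to0$. □

**Proposition A1.** *Under Assumptions 1–3, for every $\rho>0$ there is $c>0$ such that $\widehat\Pi_n(|\theta-\theta_0|>\rho)\le e^{-c\sqrt n}$.*

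**Proof.** Let $B$ be a Lipschitz constant for the $\ell_i$ and $R$ on $\Theta$.

*Case 1: Assumption 3(a).* Take $V=e^{\nu R_n}$ with $\nu=\delta\sqrt n$, where $\delta$ is so small that $\mathbb Ee^{2\delta B|\xi|}\le C$. Then $PV\le CV$ everywhere. The calculation (A4) gives $PV\le(1-c)V$ when $|\theta-\theta_0|\ge\rho'$. By stationarity, $\widehat\Pi_nV\le C\sup_{|\theta-\theta_0|<\rho'}V$. Choose $\rho'$ small and apply Markov's inequality.

*Case 2: Assumption 3(b) with $\gamma<2$.* We may take $\rho$ so small that the closed $\rho$-ball $U$ around $\theta_0$ is a well. Choose $\eta_2<\inf_{\Theta\setminus U}R$, so that $\Delta\psi\le\Delta R$ for all moves from $W$. Let $\nu=\delta(mn^{\gamma/2})^{1/2}$. Feasible proposals have $|\xi|\le C\sqrt n$, so (A1) with $t=2\nu$ gives
$$ae^{2\nu\Delta\psi}\le\exp(2\delta^2B^2n^{\gamma/2-1}|\xi|^2)\le\exp(C\delta^2|Z|^\gamma).$$
Thus (A2) holds for small $\delta$.

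From $\theta\notin W$, one proposal lands in $\{R\le\eta_1\}$ with probability at least $e^{-Cn^{\gamma/2}}$. By (A1), with $t$ a small multiple of $m$, it is accepted with probability at least $1/2$. Since $\nu/n^{\gamma/2}\to\infty$, (A3) with $N=1$ proves the claim.

*Case 3: Assumption 3(b) with $\gamma>2$.* We use a flux comparison of Freidlin–Wentzell type [21]. Let $\theta_0,\dots,\theta_k$ be the critical points, and fix a small $\eta>0$. Choose $r\le\eta/B$ so that the sets $D_j=\{\theta\in\Theta:|\theta-\theta_j|<r\}$ are disjoint, and let $D$ be their union. Constants in $O(\eta)$ do not depend on $\eta$.

We have $n/m=o((\log n)^{1-2/\gamma})$. Young's inequality gives $(n/m)|\xi|^2\le o(1)(\log n+|Z|^\gamma)$, where the last term is omitted if $\gamma=\infty$. By (A1) with $t=n$, it follows that $\mathbb E_\xi[ae^{n\Delta R}]\le n^{o(1)}$. Off $D$, Hölder's inequality and Lemma A2 then give
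$$\mathbb E_\xi[ae^{(1-\eta)n\Delta R};\ \Delta R>0]\le Cm^{-\eta/4}n^{o(1)}\to0.$$
Hence $V=e^{(1-\eta)nR_n}$ satisfies
$$PV\le(1-c)V\ \text{ off }D,\qquad PV\le nV\ \text{ on }\Theta.\tag{A5}$$

Put $z_j=\widehat\Pi_n(D_j)e^{nR(\theta_j)}$. For a nonempty proper subset $I$ of the indices, let $D_I=\bigcup_{j\in I}D_j$. Let $h$ be the infimum of $\max R$ over paths in $\Theta$ from $D_I$ to $D_{I^c}$. Let $\mathcal F(I)$ be the stationary probability that $\theta^{(0)}\in D_I$ and that the next visit to $D$ is in $D_{I^c}$. The chain watched on $D$ preserves the restriction of $\widehat\Pi_n$, so $\mathcal F(I)=\mathcal F(I^c)$.

We first bound this flux from above. An excursion from $D_j$, $j\notin I$, to $D_I$ either visits $\{R\ge h-\eta\}$ or contains a jump longer than $r$. By (A5) and the maximal inequality for supermartingales, the first event has probability at most $\exp\{-n(h-R(\theta_j)-O(\eta))\}$. By (A5), the mean length of the excursion is at most $e^{Cn}$. The second event therefore has probability at most $e^{Cn}\,\mathbb P(|\xi|>r\sqrt n)$, which is superexponentially small because $\gamma>2$. Thus
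$$\mathcal F(I^c)\le e^{-nh+O(\eta)n}\max_{j\notin I}z_j.$$

For a lower bound, the uniform descent directions of Lemma A2 lead from any point into $D$ along a polygonal path on which $R$ decreases. Take a path from $D_I$ to $D_{I^c}$ with $\max R\le h+\eta$. It contains two points within distance $r$ of each other, one descending into some $D_i$ with $i\in I$ and the other into some $D_j$ with $j\notin I$. Joining these descents gives, from any point of $D_i$, a polygonal path to $\theta_j$ of bounded length whose total ascent is at most $h-R(\theta_i)+O(\eta)$.

Mark $N=O(\sqrt n)$ points along this path, with spacing a small multiple of $n^{-1/2}$. Require the chain to land within $1/n$ of each in turn. By the last bound of Lemma A1, each step has probability at least $n^{-C}e^{-n(\Delta R)_+}$, and the terms $(\Delta R)_+$ sum to at most the total ascent plus $o(1)$. Any such trajectory starts a crossing from $D_I$ to $D_{I^c}$ at one of its first $N$ times. Therefore
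$$N\mathcal F(I)\ge e^{-nh-O(\eta)n}\min_{i\in I}z_i.$$

Together, the two bounds give $\min_{I}z_i\le e^{O(\eta)n}\max_{I^c}z_j$. Apply this with $I$ indexing the $l$ largest values, for $l=1,\dots,k$. We obtain $\max_jz_j\le e^{O(\eta)n}z_0\le e^{nR(\theta_0)+O(\eta)n}$. Integrating (A5) now gives $\widehat\Pi_nV\le e^{nR(\theta_0)+O(\eta)n}$. For small $\eta$, Markov's inequality yields $\widehat\Pi_n(|\theta-\theta_0|>\rho)\le e^{-cn}$.

For $\gamma=2$, condition (b) is incompatible with $m=o(n)$, so all cases are covered. □

### Appendix A.2. Local Expansion

We use three classical facts. Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and $G_m$ is the distribution function of a standardized sum of $m$ i.i.d. variables.

- **Berry–Esseen bound.** We have $\sup|G_m-\Phi|\le C\varrho/\sqrt m$, where $\varrho$ is the standardized absolute third moment [22, Section XVI.5].
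- **Esseen's expansion.** Suppose that the laws of the summands are supported in a fixed bounded interval and converge weakly to a non-lattice law with skewness $\kappa$. Then $\sqrt m\{G_m(t)-\Phi(t)\}\to\kappa(1-t^2)\phi(t)/6$ uniformly in $t$. For a fixed law, this is [22, Section XVI.4, Theorem 1]. As in [23], the proof carries over because the moments converge and the characteristic functions converge locally uniformly.
- **Prokhorov's theorem.** For i.i.d. vectors with finite covariance and a nonzero absolutely continuous component, the central limit theorem holds in total variation; see [24].

In this subsection, Assumptions 1–3 hold. Set
$$\sigma=(nm)^{-1/4},\qquad\varepsilon=(m/n)^{1/4},\qquad y=(\theta-\hat\theta)/\sigma.$$
An accepted move changes $y$ by $\varepsilon\xi$. Note that $\varepsilon\to0$, $\sqrt m\,\sigma=\varepsilon$ and $m^{-1/2}\le C\varepsilon$. Write $g=\nabla R_n(\theta)$ and $b(\theta)=\mathbb E_\xi[\xi a]$.

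**Lemma A4.** *There are $\rho>0$ and matrices $L_n\to AH$ such that*
$$g^\top b\le-c|g|\min(\varepsilon|y|,1)+C\varepsilon|g|\qquad\text{if }|\theta-\theta_0|\le\rho,\tag{A6}$$
*and, uniformly on $\Theta$,*
$$b=-\varepsilon L_ny+m^{-1/2}AH\beta+\{o(m^{-1/2})+O(\varepsilon^3)\}(1+|y|^3),\tag{A7}$$
$$\mathbb E_\xi(a-\tfrac12)^2\le C\varepsilon^2(1+|y|^2).\tag{A8}$$

**Proof.** Let $J_n(\theta)$ be the empirical covariance of the $\nabla\ell_i(\theta)$, and put $|\xi|_\theta^2=\xi^\top J_n(\theta)\xi$. Choose $\rho$ so small that the $2\rho$-ball around $\theta_0$ lies in $\Theta$ and that $J_n$ and $\nabla^2R_n$ are uniformly positive definite on it. If $|\theta-\theta_0|>\rho$, then $\varepsilon|y|\ge1$, and (A7) and (A8) are trivial. Assume from now on that $|\theta-\theta_0|\le\rho$, so that $\sqrt m|g|\asymp\varepsilon|y|$.

Let $\mathcal E$ be an independent standard exponential variable. Then $a=\mathbb P(\bar Y\le\mathcal E/n)$. Suppose first that $|\xi|\le\rho\sqrt n$. A summand of $\bar Y$ has standard deviation
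$$s=n^{-1/2}|\xi|_\theta\{1+O(|\xi|/\sqrt n)\}\asymp|\xi|/\sqrt n,$$
after decreasing $\rho$ if necessary. We have $a=\mathbb E\,G_m(X)$ with $X=\sqrt m(\mathcal E/n-\Delta R)/s$. Define
$$e=\sqrt m\,\mathbb E[(G_m-\Phi)(X)],\qquad z=\frac{\sqrt m\,g^\top\xi}{|\xi|_\theta},\qquad\zeta=\frac{\mathcal E-\frac12\xi^\top\nabla^2R_n(\theta)\xi}{|\xi|_\theta}.$$
The Berry–Esseen bound gives $|e|\le C$. Taylor's theorem gives
$$\frac{\sqrt m\,\Delta R}s=z+\varepsilon^2\frac{\xi^\top\nabla^2R_n(\theta)\xi}{2|\xi|_\theta}+O(\varepsilon^2|g||\xi|+n^{-1/2}|\xi|^2).$$
The exponential laws of $\sqrt m\,\mathcal E/(ns)$ and $\varepsilon^2\mathcal E/|\xi|_\theta$ differ by $O(|\xi|/\sqrt n)$ in total variation. Consequently,
$$a=\mathbb E\,\Phi(-z+\varepsilon^2\zeta)+m^{-1/2}e+O\big(\varepsilon^2|g||\xi|+n^{-1/2}(1+|\xi|^2)\big).\tag{A9}$$
For $|\xi|>\rho\sqrt n$, this holds trivially with $e=0$.

Since $|z|\le C\varepsilon|y|$, (A9) gives
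$$|a-\tfrac12|\le C\varepsilon(1+|y|+|\xi|^2)+C\min(1,\varepsilon^2/|\xi|).$$
The first coordinate of $\xi$ has a bounded density, so $\mathbb E\min(1,\varepsilon^2/|\xi|)^2\le C\varepsilon^2$. This proves (A8).

Under $\xi\mapsto-\xi$, the variable $z$ is odd and $\zeta$ is even. Moreover,
$$\Phi(z+t)-\Phi(-z+t)=2\Phi(z)-1+O(|t|\min(|z|,1)),$$
and $\mathbb E[|\xi||\zeta|]\le C$. Multiplying (A9) by $\xi$ and symmetrizing therefore gives
$$b=-\mathbb E_\xi[\xi(\Phi(z)-\tfrac12)]+m^{-1/2}\,\mathbb E_\xi[\xi e]+O\big(\varepsilon^2\min(\varepsilon|y|,1)+n^{-1/2}\big).\tag{A10}$$
Since $\mathbb E_\xi[|g^\top\xi|(\Phi(|z|)-\frac12)]\ge c|g|\min(\sqrt m|g|,1)$, we obtain (A6).

Next, $\Phi(z)-\frac12=z/\sqrt{2\pi}+O(|z|^3)$, and
$$z=\varepsilon\,\xi^\top\nabla^2R_n(\hat\theta)y/|\xi|_{\hat\theta}+O(n^{-1/2}|y|^2).$$
This yields the linear term of (A7), with $L_n=(2\pi)^{-1/2}\,\mathbb E[\xi\xi^\top/|\xi|_{\hat\theta}]\,\nabla^2R_n(\hat\theta)$.

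It remains to treat $\mathbb E_\xi[\xi e]$. For almost every direction $\xi$, the variable $\xi^\top\dot\ell$ is non-lattice. For $d=1$, this is assumed. For $d\ge2$, the support of $\dot\ell$ contains three affinely independent points, whose projected differences have an irrational ratio for almost every $\xi$.

Fix $Z$ such that $\Lambda Z$ is such a direction, and take any sequence of states with $|y|\le\varepsilon^{-1/2}$. Then $X\to0$, and $\sqrt n$ times a summand of $\bar Y$ converges in law to $-(\Lambda Z)^\top\dot\ell$. Esseen's expansion gives $e\to-\kappa(\Lambda Z)/(6\sqrt{2\pi})$. By dominated convergence, $\mathbb E_\xi[\xi e]\to AH\beta$ uniformly on $|y|\le\varepsilon^{-1/2}$. As $e$ is bounded, $\mathbb E_\xi[\xi e]=AH\beta+o(1)(1+|y|)$ on the whole ball. This proves (A7). □

**Proof of Theorem 1.** *Step 1: moments.* Let $\Psi=1+\{R_n-R_n(\hat\theta)\}/\sigma^2$. On $\Theta$, we have $\Psi\asymp1+|y|^2$ and $|g|\le C\sigma|y|$. An accepted move changes $\Psi$ by $(\varepsilon/\sigma)g^\top\xi+O(\varepsilon^2|\xi|^2)$. For each integer $k\ge1$, it follows that
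$$P\Psi^k-\Psi^k=k\Psi^{k-1}(\varepsilon/\sigma)\,g^\top b+O(\varepsilon^2\Psi^{k-1}).$$
On the ball $|\theta-\theta_0|\le\rho$, (A6) bounds the right side by
$$\varepsilon^2\Psi^{k-1}\{-c|y|\min(|y|,1/\varepsilon)+C|y|+C\}\le\varepsilon^2(C'-c'\Psi^{k-1/2}).$$
Everywhere, $\Psi^k\le Cn^k$, and the complement of the ball has mass at most $e^{-c\sqrt n}$ by Proposition A1. Integrating against $\widehat\Pi_n$ gives $\widehat\Pi_n\Psi^{k-1/2}\le C$. Thus every moment of $y$ is bounded.

*Step 2: weak limit.* Let $\tilde y=y-\beta/(m\sigma)$. The shift equals $\beta m^{-1/2}/\varepsilon$ and is bounded. By (A7) and (A8),
$$b=-\varepsilon AH\tilde y+o(\varepsilon)(1+|y|^3),\qquad\mathbb E_\xi[\xi\xi^\top a]=\tfrac12\Sigma+o(1)(1+|y|).\tag{A11}$$
For $f_t=e^{\mathrm it^\top\tilde y}$, Taylor's theorem therefore gives
$$\varepsilon^{-2}(Pf_t-f_t)=(-\mathrm i\,t^\top AH\tilde y-\tfrac14t^\top\Sigma t)f_t+o(1)(1+|y|^3).$$
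The left side has stationary mean zero. By Step 1, the characteristic function $\chi$ of any subsequential limit of $\tilde y$ satisfies
$$(HAt)^\top\nabla\chi(t)=-\tfrac14t^\top\Sigma t\,\chi(t).$$
Integrating along the curves $u\mapsto e^{-uHA}t$ gives $\chi(t)=\exp(-\frac12t^\top\Omega t)$, where
$$\Omega=\tfrac12\int_0^\infty e^{-uAH}\,\Sigma\,e^{-uHA}\,du$$
is the solution of (3). Hence the law $\mu_n$ of $\tilde y$ converges to $\mathcal N(0,\Omega)$, together with all its moments.

*Step 3: total variation.* Fix $\eta>0$ and let $N=\lceil\eta/\varepsilon^2\rceil$. Compare $N$ steps of the stationary chain with the walk on $\mathbb R^d$ that has the same initial law and accepts each proposal with probability $1/2$. By the chain rule and (A8), the Kullback–Leibler divergence of the former from the latter is at most $4N\,\mathbb E(a-\frac12)^2\le C\eta$. Pinsker's inequality gives
$$\|\mu_n-\mu_n*Q_n\|_{\mathrm{TV}}\le C\sqrt\eta,$$
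where $Q_n$ is the law of the displacement of the walk.

By Prokhorov's theorem, $Q_n\to\mathcal N(0,\eta\Sigma/2)$ in total variation. By Step 2 and Scheffé's lemma, $\mu_n*\mathcal N(0,\eta\Sigma/2)\to\mathcal N(0,\Omega+\eta\Sigma/2)$ in total variation. Letting $\eta\to0$ proves (4). □

**Proof of Theorem 2.** Write $y_{k+1}-y_k=\varepsilon b(\theta^{(k)})+\varepsilon M_{k+1}$. The $M_k$ are stationary martingale differences. By (A11) and the moment bounds, their covariance tends to $\Sigma/2$. Sum over $k<K$, insert (A7), and use $\sigma/\varepsilon=m^{-1/2}$. This gives
$$L_n(\bar\theta-\hat\theta)=\frac{AH\beta}m+\frac1{K\sqrt m}\sum_{k=1}^KM_k+\mathrm{Rem},$$
where
$$\|\mathrm{Rem}\|_{L^2}\le o(m^{-1})+\frac{C\varepsilon^3}{\sqrt m}+\frac{C}{\varepsilon K\sqrt m}.$$
Since $K\sim E/(2\varepsilon^4)$ and $\varepsilon^2/\sqrt m=n^{-1/2}$, the last two terms are $O(\varepsilon/\sqrt n)$. The martingale term has mean zero and covariance $(\Sigma+o(1))/(2mK)=(\Sigma+o(1))/(nE)$.

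By the moment bounds, $\bar f=f(\hat\theta)+\nabla f(\hat\theta)^\top(\bar\theta-\hat\theta)$ up to an $L^2$ error of order $\sigma^2=o(n^{-1/2})$. Finally, $R_n-R_n(\hat\theta)\ge c|\theta-\hat\theta|^2$ on $\Theta$. Dominated convergence then shows that, under $\Pi_n$, the vector $\sqrt n(\theta-\hat\theta)$ converges to $\mathcal N(0,H^{-1})$ in total variation and with all moments. Hence $\Pi_nf=f(\hat\theta)+o(n^{-1/2})$, and (5) follows. □

**Proof of Corollary 1.** Spherical symmetry of $Z$ gives
$$\Sigma=\frac{\lambda^2\,\mathbb E|Z|^2}d\,J^{-1},\qquad A=\frac{\lambda\,\mathbb E|Z|}{\sqrt{2\pi}\,d}\,J^{-1}.$$
Substitution proves (ii) and shows that $\Omega/\sqrt{nm}=TH^{-1}/n$. Part (i) follows from Theorem 1 and the dominated convergence argument above with $n/T$ in place of $n$, because $1/m=o(\sigma)$. For (iii), write
$$\tilde\theta-\hat\theta=(\theta^{(K)}-\hat\theta)/\sqrt T+(1-T^{-1/2})(\bar\theta-\hat\theta).$$
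After multiplication by $\sqrt n$, the first term converges to $\mathcal N(0,H^{-1})$ in $W_2$, as does the rescaled posterior. The $L^2$ norm of the second term tends to $\sqrt{\operatorname{tr}\Gamma/E}$. □

### Appendix A.3. Sharpness of the Threshold

**Proof of Theorem 3.** We apply Lemma A3 to the false well of each model. Let $B$ be a Lipschitz constant for the $\ell_i$ on $U$ only. In both cases below, $2\nu\le n$ and $\nu/m\to\infty$. For $\theta\in W$, we claim that
$$ae^{2\nu\Delta\psi}\le\exp\left(2\min\Big\{\frac{\nu^2B^2|\xi|^2}{nm},\ \frac{\nu B|\xi|}{\sqrt n}\Big\}\right).\tag{A12}$$
The second bound always holds, since $\psi$ is $B$-Lipschitz. If $\theta'\in U$, the first follows from (A1). If $\theta'\notin U$, then $|\xi|\ge c\sqrt n$, and the second term in the minimum is the smaller one for large $n$.

*The case $1\le\gamma\le2$.* Use the model of Section 4.2 with $w<1/8$. Take $U=[-1,1]$, $\eta_1=R(\frac14)$, $\eta_2=R(1-w)$ and $\eta_3=R(1-3w)$. Put
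$$S=\sqrt n\,m^{1-1/\gamma},\qquad\nu=\delta S,\qquad\delta B\le1.$$
The hypothesis $m=o(n^{\gamma/2})$ means that $m=o(S)$. Apply $\min(x^2,x)\le x^\gamma$ with $x=|\xi|/m^{1/\gamma}$. The right side of (A12) is then at most $\exp(2\delta B|\xi|^\gamma)$. Hence (A2) holds for a small $\delta$ that does not depend on $w$.

For any $\theta,\theta'$, one of the four possible observations is at least as likely under $\theta'$ as under $\theta$. Each has empirical frequency at least $1/5$. A subsample consisting only of that observation forces acceptance, so $a\ge5^{-m}$.

A step towards zero with $|\xi|\in[m^{1/\gamma},2m^{1/\gamma}]$ is therefore proposed and accepted with probability at least $e^{-Cm}$, where $C$ does not depend on $w$. These steps have length $o(1)$. At most $N=\lceil4w\sqrt n/m^{1/\gamma}\rceil$ of them lead from any point to $\{|\theta|\le1-3w\}$. By (A3),
$$\widehat\Pi_n(W^c)\le\exp\big\{-\delta\big(R(\tfrac12)-R(\tfrac14)\big)S+4CwS+o(S)\big\}.$$
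For a sufficiently small fixed $w$, this tends to zero. Lemma A3 then gives concentration at $\theta_1=0$.

*The case $\gamma>2$.* Use the model of Section 4.3 and the well $U=[-\frac12,\frac12]^2$, with $\eta_3=\eta_1$. Neither $B$ nor the levels depend on $M$. Put
$$S=\sqrt{nm}\,(\log m)^{1/2-1/\gamma},\qquad\nu=\delta S.$$
The hypothesis $m=o(m_\gamma)$ gives $S=o(n)$. By Young's inequality, the right side of (A12) is at most $\exp\{C\delta^2(\log m+|Z|^\gamma)\}$, where the last term is omitted if $\gamma=\infty$. Thus (A2) holds for a small $\delta$ that does not depend on $M$.

Let $J(\theta)$ be the covariance of $\nabla\log p(x\mid\theta)$ under the true law. It is positive definite on $\Theta$, because the true law has full support and the Fisher information is positive definite. Call a feasible proposal *cheap* if
$$|\xi|\le\sqrt{\log m}\qquad\text{and}\qquad\xi^\top\nabla R(\theta)\le\tfrac14\sqrt{(\log m)/m}\;|\xi|_{J(\theta)}.$$
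The sample space is finite, so the law of the iterated logarithm gives, almost surely,
$$\sup_\Theta|\nabla R_n-\nabla R|=O\big(\sqrt{(\log\log n)/n}\big)=o\big(\sqrt{(\log m)/m}\big).$$
For a cheap proposal, Taylor's theorem then gives $\sqrt m\,\Delta R/s\le\frac12\sqrt{\log m}$, where $s=(1+o(1))|\xi|_{J(\theta)}/\sqrt n$ is the standard deviation of a summand of $\bar Y$. By the Berry–Esseen bound,
$$a\ge\mathbb P(\bar Y\le0)\ge\Phi\big(-\tfrac12\sqrt{\log m}\big)-O(m^{-1/2})\ge1/m.$$

We now reach $U\cap\{R\le\eta_1\}$ from any point by cheap proposals. Let $t=c_0(\log m)^{1/\gamma}$ with $c_0$ small. At every step, take $|\xi_v|\in[t/2,t]$ with $\xi_vv\le0$, so that $\xi_v\partial_vR\le0$. The component $\xi_u$ is chosen in three stages.

1. Take $\xi_u$ in $[0,1/m]$ or $[-1/m,0]$, whichever is feasible. These proposals are cheap. After $O(\sqrt n)$ steps we have $|v|\le t/\sqrt n$, and this persists. From then on, $\partial_uR=(R^{(1)})'(u)+o(1)$ is bounded by a constant $C_1$ that does not depend on $M$.

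2. While $u>3/4$, take $\xi_u\in[-2\tau,-\tau]$, where $\tau=Mt\sqrt{(\log m)/m}/(40C_1)$. The third Bernoulli variable alone gives $|\xi|_{J(\theta)}\ge Mt/5$, so these proposals are cheap. At most $2\sqrt n/\tau$ steps are needed.

3. Take $|\xi_u|\in[t/2,t]$ directed towards $u=0$, until the chain enters $U\cap\{R\le\eta_1\}$. These are descent directions and are therefore cheap. This takes $O(\sqrt n)$ steps.

Each step prescribes a box of area at least $c/m$ on which the proposal density is at least $m^{-C}$. It therefore succeeds with probability at least $m^{-C'}$, where $C'$ does not depend on $M$. Hence
$$-\log q\le C'\log m\,\{2\sqrt n/\tau+O(\sqrt n)\}\le C''S/M+o(S),$$
with $C''$ also independent of $M$. By (A3),
$$\widehat\Pi_n(W^c)\le\exp\{-\delta(\eta_2-\eta_1)S+C''S/M+o(S)\}.$$
For a sufficiently large fixed $M$, this tends to zero, and Lemma A3 gives concentration at $\theta_1=(0,0)$. □
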